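# Comparing generic Gaussian mixtures with shared components from fewer samples than dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Sketched Wasserstein Distance $W^S$ between two mixtures of the same $K$ unknown Gaussians in $\mathbb R^p$, given $N$ observations from each. The common covariance is known, and $K$, the weights and the distances between the means are held fixed. When $N=o(p)$, the means cannot be estimated, and either sample alone can be indistinguishable from a single Gaussian. We show that the two samples together nevertheless yield consistent estimates of $W^S$, of the weights and of all distances between the means once $N\gg p^{1-1/(2K-1)}$. This requires affinely independent means and positive weights with distinct ratios.

Outside a proper algebraic set of weights and distances, we determine the local minimax rate for $W^S$. For all $N$ and all $p\ge K-1$, it is
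$$\min\Big\{1,\ N^{-1/2}(1+p/N)^{(t_K-1)/2}\Big\},$$
where $t_K$ is an integer defined by a family of moments indexed by trees. The critical sample size is thus $p^{1-1/t_K}$. We prove that $t_K\sim 2\log K/\log\lambda$, where $\lambda\approx4.49$ is the growth rate of the number of these trees. We also give uniformly valid confidence sets for configurations of bounded diameter and, for generic configurations, a studentized normal limit in a regime where $p/N\to\infty$.

**Keywords:** Gaussian mixture, mixing measure, Wasserstein distance, sublinear sample complexity, minimax rate, limiting distribution.

## 1 Introduction

This paper asks how many observations are needed to compare two high-dimensional Gaussian mixtures with the same unknown components. We measure their difference by the Sketched Wasserstein Distance of Bing, Bunea and Niles-Weed [4], and show that it can typically be estimated long before the components can. Two lines of research lead to this question.

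**Distances between mixing measures.** The distance $W^S$ is the largest jointly convex extension to mixtures of a metric between their components. It equals the Wasserstein distance between the mixing measures [4]. The statistical theory in [4] covers discrete mixtures, starts from an accurate estimate of the components, and leaves the continuous case open.

For Gaussian mixtures, estimation of the mixing measure is well understood [8, 14, 15, 19]. With bounded means, its minimax rate is $(p/N)^{1/4}+N^{-1/(4K-2)}$ when $N\ge p$ [6]. Estimating both mixing measures and then comparing them therefore requires $N\gg p$. At constant separation, even detecting that a sample comes from a mixture requires $N$ of order $p$ [3].

**Functionals of parameters that cannot be learned.** Some quantities need far fewer observations. The distance between two Gaussian means is estimable when $N\gg\sqrt p$ [1, 5]. Kong and Valiant [11] showed that the accuracy of the best linear predictor can be estimated from a sublinear sample.

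The first of these facts settles our problem for $K=2$, where $W^S$ is the length of the difference $v$ between the two population means. With three or more components, one must also know how $v$ decomposes along the edges of a simplex that neither sample reveals. We show that $v$, although it cannot be estimated itself, can be used to probe that simplex.

### 1.1 The model

Fix $K\ge2$. We observe two independent samples of size $N$ from
$$r=\sum_{k=1}^K\alpha_k\,\mathcal N(\mu_k,I_p),\qquad s=\sum_{k=1}^K\beta_k\,\mathcal N(\mu_k,I_p).$$
The weights and means are unknown. Any known common covariance reduces to this case by whitening. The metric between components is the Mahalanobis distance $d_{k\ell}=\|\mu_k-\mu_\ell\|$. By [4, Theorem 1],
$$W^S(r,s)=W(\theta):=\min_{\pi\in\Pi(\alpha,\beta)}\sum_{k,\ell}\pi_{k\ell}d_{k\ell},\qquad\theta:=(\alpha,\beta,d),$$
where $\Pi(\alpha,\beta)$ is the set of couplings.

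We call $\theta$ the *shape* of the pair. It lies in an affine space $\mathcal V$ of dimension $2(K-1)+\binom K2$. Let $\Theta_R$ be the compact set of shapes with $\max d_{k\ell}\le R$, allowing zero weights and coincident means. The position and orientation of the means in $\mathbb R^p$ are always unrestricted. We call a shape *regular* if it satisfies the following condition.

**Assumption 1.** The means are affinely independent, the weights are positive, and the ratios $\alpha_k/\beta_k$ are distinct.

Regular shapes form an open subset of $\mathcal V$. Our rates are expressed through
$$\varepsilon_t:=N^{-1/2}(1+p/N)^{(t-1)/2}.$$
As $p\to\infty$, we have $\varepsilon_t\to0$ exactly when $N\gg p^{1-1/t}$.

### 1.2 Our contributions

#### 1.2.1 Tree moments and deterministic bounds

Section 2 associates a polynomial in the shape with every tree whose vertices are marked $+$ or $-$. Trees with at most $2K-1$ vertices determine every regular shape. For generic shapes, trees with at most $\bar t_K=O(\log K)$ vertices suffice, and the size needed to determine $W$ locally is an integer $t_K\le\bar t_K$. Theorem 1 shows that both numbers are asymptotic to $2\log K/\log\lambda$.

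#### 1.2.2 Estimation and inference

Section 3.1 estimates the moment of a tree with $t$ vertices with error $O(\varepsilon_t)$, in time $O(Np)$. Section 3.2 proves a converse for all estimators. When $N\ll p^{1-1/t}$, the data cannot detect a bounded smooth deformation that preserves the moments of all smaller trees. Together these give the local minimax rate at generic shapes (Theorem 5). For example, the critical sample size is $p^{1/2}$ for two components, $p^{4/5}$ for four and $p^{6/7}$ for ten. Section 3.3 derives a normal limit.

Several ingredients have precedents.

- Our statistics extend the path statistics of Kong and Valiant [11], which are the closest earlier construction. Trees also index the relevant polynomials in low-rank estimation [13] and in testing correlated graphs [12].
- The link between sample complexity and algebraic dependence among invariants comes from orbit recovery [2, 7], where the dimension is fixed and the noise grows.
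- Our reconstruction uses simultaneous diagonalization, as in [9].
- The lower bound combines cumulants with Jensen's inequality, following [17, 18]. Those works bound the performance of low-degree polynomials. We obtain a total variation bound by keeping an exact remainder, in the manner of Stein's method for local dependence [16].

All our results concern fixed $K$, and we do not track how the constants depend on $K$ or on the shape.

**Notation.** Norms are Euclidean, also for matrices and tensors. Products and quotients of vectors in $\mathbb R^K$ are entrywise. A tree $T$ has $|T|$ vertices. Constants $c,C$ may change from line to line and never depend on $N$ or $p$.

## 2 Tree moments of a pair of mixtures

Put $w=(\alpha+\beta)/2$, $\delta=\alpha-\beta$ and $x_k=\mu_k-\sum_\ell w_\ell\mu_\ell$. The Gram matrix of the $x_k$ is a polynomial in $\theta$:
$$\Gamma=-\tfrac12(I-\mathbf 1w^\top)\,(d_{k\ell}^2)_{k,\ell}\,(I-w\mathbf 1^\top),\qquad\Gamma w=0.\tag{1}$$
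In a marked tree $T$, set $c^v=w$ if the vertex $v$ is marked $+$, and $c^v=\delta$ if it is marked $-$. The *moment* of $T$ is
$$m_T(\theta)=\sum_{(k_v)\in[K]^{V(T)}}\ \prod_{v}c^v_{k_v}\prod_{uv\in E(T)}\Gamma_{k_uk_v}.\tag{2}$$
Equivalently, place the tensor $M_v=\sum_kc^v_kx_k^{\otimes\deg v}$ at each vertex and contract along the edges.

By (1), a leaf marked $+$ makes the moment vanish. Let $\mathcal T_t$ be the set of marked trees, up to isomorphism, with between $2$ and $t$ vertices and with all leaves marked $-$. Let $\mathcal R_q$ be the set of rooted marked trees with at most $q$ vertices in which every childless vertex is marked $-$. Direct enumeration gives
$$|\mathcal T_2|,\dots,|\mathcal T_6|=1,3,8,20,53,\qquad|\mathcal R_1|,\dots,|\mathcal R_5|=1,3,9,27,87.$$

**Definition 1.** Let $t_K$ be the least $t$ such that $\delta_1d_{12}$ is algebraic over the field $\mathbb R(m_T:T\in\mathcal T_t)$. Let $q_K=\min\{q:|\mathcal R_q|\ge K-1\}$ and $\bar t_K=2q_K+1$.

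We use the classical Jacobian criterion: the transcendence degree of a finite family of real polynomials equals the maximal rank of its Jacobian matrix. In particular, $t_K$ can be computed by comparing ranks.

**Theorem 1.** *We have $t_2=2$ and, for $K\ge3$,*
$$\min\Big\{t:|\mathcal T_t|\ge\tbinom{K+1}2-1\Big\}\le t_K\le\bar t_K\le2K-1.$$
*In particular $t_4=5$ and $t_{10}=7$. The limit $\lambda=\lim_q|\mathcal R_q|^{1/q}$ exists, and as $K\to\infty$,*
$$t_K\sim\bar t_K\sim\frac{2\log K}{\log\lambda}.$$

*Proof.* See Appendix A.1. □

The generating function of the rooted trees satisfies $F(z)=z\{2\exp(\sum_{j\ge1}F(z^j)/j)-1\}$. Numerically this gives $\lambda\approx4.494$, so $2/\log\lambda\approx1.33$. No proof uses this value.

### 2.1 Deterministic error bounds

Write $\Delta_t(\theta,\theta')=\max_{T\in\mathcal T_t}|m_T(\theta)-m_T(\theta')|$.

**Theorem 2.** *Let $\theta_0$ be regular.*

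*(a) Take $t=2K-1$. There are $c,C>0$ such that every shape $\theta$ with $\Delta_t(\theta,\theta_0)\le c$ satisfies $\|\theta-\theta_0\|\le C\Delta_t(\theta,\theta_0)$ after relabelling its components.*

*There is a proper algebraic subset $\mathcal Z\subset\mathcal V$ such that the following also hold when $\theta_0\notin\mathcal Z$.*

*(b) Part (a) holds with $t=\bar t_K$.*

*(c) There is a subfamily $z$ of $(m_T)_{T\in\mathcal T_{t_K}}$, with independent gradients at $\theta_0$, such that $W$ and all $m_T$, $T\in\mathcal T_{t_K}$, are smooth functions of $z$ near $\theta_0$. In particular $|W(\theta)-W(\theta')|\le C\Delta_{t_K}(\theta,\theta')$ for $\theta,\theta'$ near $\theta_0$.*

*(d) There is a smooth curve through $\theta_0$ on which all $m_T$, $T\in\mathcal T_{t_K-1}$, are constant, and along which $W$ has a nonzero derivative at $\theta_0$.*

*Proof.* See Appendix A.2. □

From now on, *generic* means regular and outside $\mathcal Z$. Almost every shape is generic.

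## 3 Estimation and inference for the Sketched Wasserstein Distance between Gaussian mixtures

Let $Y$ be an observation from $r$. Let each of $Z_1,\dots,Z_j$ be the average of a further observation from $r$ and one from $s$. Define the real tensor
$$\mathsf H^r=\mathbb E_g\Big[\bigotimes_{i=1}^j(Y-Z_i+\sqrt{-1}\,g)\Big],\qquad g\sim\mathcal N(0,I_p),$$
where the expectation is over $g$ alone. Define $\mathsf H^s$ in the same way from fresh observations, with $Y\sim s$.

At a vertex $v$ of degree $j$, let $\widehat M_v$ be the average of $n$ independent copies of $(\mathsf H^r+\mathsf H^s)/2$ if $v$ is marked $+$, and of $\mathsf H^r-\mathsf H^s$ otherwise. Use disjoint observations for every copy, every vertex and every $T\in\mathcal T_{2K-1}$. This is possible with $n=\lfloor N/N_0\rfloor$ for some $N_0=N_0(K)$.

Let $\widehat m_T$ be the contraction of the $\widehat M_v$ along $T$. It is invariant under a common translation of the data. Contracting from the leaves and evaluating $\mathbb E_g$ by Wick's formula computes it in $O(Np)$ operations.

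### 3.1 Finite sample error bounds

**Proposition 1.** *There is $C_0=C_0(K,R)$ such that, for every true shape $\theta_0\in\Theta_R$, every $N\ge N_0$ and every $T\in\mathcal T_{2K-1}$,*
$$\mathbb E\,\widehat m_T=m_T(\theta_0),\qquad\operatorname{Var}\widehat m_T\le C_0\,\varepsilon_{|T|}^2.$$

*Proof.* See Appendix A.3. □

Let
$$J(\theta)=\max_{T\in\mathcal T_{2K-1}}\frac{|\widehat m_T-m_T(\theta)|}{\varepsilon_{|T|}},$$
and let $\widetilde\theta$ be a measurable minimizer of $J$ over $\Theta_R$. For $\gamma\in(0,1)$, put
$$\widehat\Theta=\{\theta\in\Theta_R:J(\theta)^2\le C_0|\mathcal T_{2K-1}|/\gamma\}.$$

**Theorem 3.** *Let $N\ge N_0$. For every true shape $\theta_0\in\Theta_R$, with probability at least $1-\gamma$, the set $\widehat\Theta$ contains $\theta_0$ and $\widetilde\theta$. On this event the following hold for all $\theta\in\widehat\Theta$, after relabelling, with constants depending on $\theta_0,R,\gamma$.*

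*(a) If $\theta_0$ is regular and $\varepsilon_{2K-1}\le c$, then $\|\theta-\theta_0\|+|W(\theta)-W(\theta_0)|\le C\varepsilon_{2K-1}$.*

*(b) If $\theta_0$ is generic and $\varepsilon_{\bar t_K}\le c$, then $\|\theta-\theta_0\|\le C\varepsilon_{\bar t_K}$ and $|W(\theta)-W(\theta_0)|\le C\varepsilon_{t_K}$.*

*Proof.* Coverage follows from Proposition 1, Chebyshev's inequality and a union bound. On the coverage event, $\Delta_t(\theta,\theta_0)\le C\varepsilon_t$ for all $t\le2K-1$. Now apply Theorem 2 and the local Lipschitz continuity of $W$ [4, Theorem 2]. □

The convex hull of $W(\widehat\Theta)$ is therefore a confidence interval valid over all of $\Theta_R$. The bounds on the shape also transfer to $W^S$ built on the total variation or Hellinger distance between components, since these are Lipschitz functions of $d_{k\ell}$.

### 3.2 Minimax lower bounds

Given a shape $\theta$, let $x_1,\dots,x_K\in\mathbb R^K$ be the columns of $\Gamma^{1/2}$. Let $U\in\mathbb R^{p\times K}$ have independent $\mathcal N(0,1/p)$ entries, and put $\mu_k=Ux_k$. Write $P_\theta$ for the law of the two samples, averaged over $U$.

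**Theorem 4.** *Let $t\ge2$, and let $(\theta_\tau)_{0\le\tau\le b}$ be a $C^1$ curve in $\Theta_R$, of speed at most one, on which all $m_T$, $T\in\mathcal T_{t-1}$, are constant. There are $C$ and $p_0$, depending only on $K,R,t$, such that for $p\ge\max(2N,p_0)$,*
$$\operatorname{TV}(P_{\theta_0},P_{\theta_b})\le Cb\Big(\sqrt{N^t/p^{t-1}}+\sqrt{N/p}\Big).$$

*Proof.* See Appendix A.4. □

When $N\gg\sqrt p$, both laws are typically far from pure noise, so the usual second moment comparison with a Gaussian reference does not apply. We compare them directly along the curve.

For $\eta>0$, define the local minimax risk
$$\mathfrak R_{N,p}(\theta_0,\eta)=\inf_{\widehat W}\ \sup\ \mathbb E\,|\widehat W-W^S(r,s)|,$$
where the supremum is over all weights and all means in $\mathbb R^p$ whose shape is within $\eta$ of $\theta_0$. Our main result is the following.

**Theorem 5.** *Let $\theta_0$ be generic and let $\eta>0$ be sufficiently small. There are $c,C>0$, depending only on $\theta_0$ and $\eta$, such that for all $N\ge1$ and $p\ge K-1$,*
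$$c\min\{1,\varepsilon_{t_K}\}\le\mathfrak R_{N,p}(\theta_0,\eta)\le C\min\{1,\varepsilon_{t_K}\}.$$
*In particular, as $p\to\infty$, the risk tends to zero if and only if $N/p^{1-1/t_K}\to\infty$.*

*Proof.* See Appendix A.5. □

The estimator behind this upper bound may depend on the neighbourhood. By Theorem 3(b), the estimator $W(\widetilde\theta)$, which uses only $K$ and $R$, has the same rate in probability once $N\gg p^{1-1/\bar t_K}$. The two thresholds coincide for $K=4$ and $K=10$, and $\bar t_K/t_K\to1$.

The next statement, of a standard type [3], records what remains impossible at these sample sizes.

**Proposition 2.** *Let $p\ge K$ and $\mu_k=Ox_k$, where $x_k\in\mathbb R^K$, $\|x_k\|\le R$, and $O$ is a uniformly random $p\times K$ matrix with orthonormal columns. The following hold with $C=C(K,R)$.*

*(a) If $\sum_k\alpha_kx_k=0$, the marginal law of the sample from $r$ is within total variation $C\sqrt{N/p}$ of $\mathcal N(0,I_p)^{\otimes N}$.*

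*(b) Every unit vector $\widehat u$ computed from both samples satisfies $\mathbb E\langle\widehat u,\mu_k-\mu_\ell\rangle^2\le CN/p$.*

*Proof.* See Appendix A.6. □

**Remark 1.** The condition on the ratios cannot simply be dropped. Take $\alpha=(a,a,1-2a)$ and $\beta=(b,b,1-2b)$, with $a\ne b$ in $(0,1/2)$. Let $\mu_3=e_1$ and $\mu_1=-\mu_2=\rho u$, with $u$ a uniform unit vector in $e_1^\perp$. Then $W^S=2|a-b|\sqrt{1+\rho^2}$. Condition on which observations come from the third component, and apply Proposition 2(a) in $e_1^\perp$. This shows that $\rho=1$ and $\rho=2$ are indistinguishable when $N=o(p)$.

### 3.3 The limiting distribution

Let $\widetilde b$ be the minimum norm solution of
$$\nabla W(\widetilde\theta)=\sum_{T\in\mathcal T_{t_K}}b_T\nabla m_T(\widetilde\theta),$$
with $\widetilde b=0$ if the gradient or a solution does not exist. Root each tree at a leaf $v$, and write $\widehat m_T=\langle\widehat M_v,\widehat u_T\rangle$, where $\widehat u_T\in\mathbb R^p$ is the contraction of the remaining tensors. Define
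$$\widehat W=W(\widetilde\theta)+\sum_{T\in\mathcal T_{t_K}}\widetilde b_T\big(\widehat m_T-m_T(\widetilde\theta)\big),\qquad\widehat\sigma^2=\frac3n\sum_{|T|=t_K}\widetilde b_T^2\,\|\widehat u_T\|^2.$$

**Theorem 6.** *Fix a generic true shape in $\Theta_R$. If $p/N\to\infty$ and $N/p^{1-1/\bar t_K}\to\infty$, then $\widehat\sigma=O_{\mathbb P}(\varepsilon_{t_K})$ and*
$$\frac{\widehat W-W^S(r,s)}{\widehat\sigma}\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* See Appendix A.7. □

## A Proofs

### A.1 Proof of Theorem 1

We use Lemmas 1–3 below. Let $\mathbb F_t$ be the field of rational functions on $\mathcal V$ that are algebraic over $\mathbb R(m_T:T\in\mathcal T_t)$. Its transcendence degree is at most $|\mathcal T_t|$.

*Upper bound.* By Lemma 2(b), Lemma 1 applies with $q=q_K$ at some regular $\theta_0$. For $\theta$ near $\theta_0$ the relabelling is trivial, because the ratios are distinct. Hence the Jacobian of $(m_T)_{T\in\mathcal T_{\bar t_K}}$ is injective at $\theta_0$. Every rational function therefore belongs to $\mathbb F_{\bar t_K}$, so $t_K\le\bar t_K$. Also $q_K\le K-1$.

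*Lower bound.* For $K=2$, the moment of a single edge is $\delta_1^2d_{12}^2$, so $t_2=2$. Let $K\ge3$. By Lemma 3, $\mathbb F_{t_K}$ contains the algebraically independent functions
$$\delta_k/\delta_1\quad(2\le k\le K-1),\qquad\delta_1d_{k\ell}\quad(k<\ell).$$
There are $\binom K2+K-2>1$ of them, so $t_K\ge3$.

Thus $\mathbb F_{t_K}$ also contains the moment of the path marked $-,+,-$. This is the variance under $w$ of the numbers $\langle\mu_k,v\rangle$, where $v=\sum_k\delta_k\mu_k$. At a regular shape these numbers are not all equal, since $\sum_k\delta_k\langle\mu_k,v\rangle=\|v\|^2>0$. The moment therefore varies with $w$ when $\delta$ and $d$ are fixed, whereas the preceding functions do not. We conclude that
$$|\mathcal T_{t_K}|\ge\tbinom K2+K-1=\tbinom{K+1}2-1.$$
The values of $t_4$ and $t_{10}$ follow from the counts in Section 2.

*Asymptotics.* Let $\rho_q$ count the trees of $\mathcal R_q$ with exactly $q$ vertices. For $a\le b$, attach a tree of size $b$ as a new branch at the root of a tree of size $a$. The new branch is the unique largest one, so $\rho_{a+b}\ge\rho_a\rho_b$. Counting plane trees gives $\rho_q\le8^q$. By Fekete's lemma,
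$$\rho_q^{1/q}\to\lambda:=\sup_q\rho_q^{1/q}\in(1,8].$$
Hence $|\mathcal R_q|=\lambda^{q+o(q)}$ and $\bar t_K\sim2\log K/\log\lambda$. Choosing a root shows that $|\mathcal T_t|\le|\mathcal R_t|\le C\lambda^t$. Therefore $t_K\ge2\log K/\log\lambda-C$. □

#### A.1.1 Lemmata used in the proof of Theorem 1

For a rooted tree $S$ with root $v$ and branches $S_1,\dots,S_j$, define recursively
$$g_S=\Gamma\Big(c^v\prod_ig_{S_i}\Big)\in\mathbb R^K.$$
When $w>0$, put $h=\delta/w$ and $L=\Gamma\operatorname{diag}(w)$. Let $\chi(S)=1$ if the root is marked $-$, and $\chi(S)=0$ otherwise. Then
$$f_S:=h^{\chi(S)}\prod_ig_{S_i},\qquad g_S=Lf_S.\tag{3}$$
Let $V_q=\operatorname{span}\{\mathbf 1,\ f_S:S\in\mathcal R_q\}$. At a regular shape, $h$ has distinct entries, the kernel of $L$ is $\mathbb R\mathbf 1$, and its range is $w^\perp$.

**Lemma 1.** *If $\theta_0$ is regular and $V_q=\mathbb R^K$ at $\theta_0$, then the conclusion of Theorem 2(a) holds with $t=2q+1$.*

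*Proof.* Choose $S_2,\dots,S_K\in\mathcal R_q$ such that $\mathbf 1,f_{S_2},\dots,f_{S_K}$ is a basis at $\theta_0$. Then $\Phi=[\mathbf 1,g_{S_2},\dots,g_{S_K}]$ is invertible at $\theta_0$. Each entry of
$$B_0=\Phi^\top\operatorname{diag}(w)\Phi,\qquad B_1=\Phi^\top\operatorname{diag}(\delta)\Phi,\qquad\Phi^\top\operatorname{diag}(w)g_S\quad(S\in\mathcal R_q)\tag{4}$$
is a constant or the moment of a tree in $\mathcal T_{2q+1}$. That tree is obtained by joining at most two rooted trees to a new vertex.

Let $\Delta=\Delta_{2q+1}(\theta,\theta_0)$ be small. Then $B_0(\theta)$ is invertible, so $w>0$ and $\Phi$ is invertible at $\theta$ as well. We have
$$B_0^{-1}B_1=\Phi^{-1}\operatorname{diag}(h)\Phi.$$
The eigenvalues of this matrix are the entries of $h$. Its left eigenvectors, normalized to have first entry one, are the rows of $\Phi$. The eigenvalues are simple at $\theta_0$. After relabelling, $h$ and $\Phi$ therefore change by $O(\Delta)$ between $\theta_0$ and $\theta$.

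By (4), the same holds for $w$, $\delta$ and every $g_S$ with $S\in\mathcal R_q$. By (3), it holds for the corresponding $f_S$. Finally,
$$L\,[\mathbf 1,f_{S_2},\dots,f_{S_K}]=[0,g_{S_2},\dots,g_{S_K}].$$
So $L$, $\Gamma$ and $d_{k\ell}^2=\Gamma_{kk}+\Gamma_{\ell\ell}-2\Gamma_{k\ell}$ change by $O(\Delta)$. The distances are positive at $\theta_0$, which completes the proof. □

**Lemma 2.** *(a) At every regular shape, $V_{K-1}=\mathbb R^K$. (b) At every regular shape outside a proper algebraic set, $V_{q_K}=\mathbb R^K$.*

*Proof.* (a) Adding a new root shows that $V_{q+1}\supseteq V_q+LV_q+hLV_q$. Suppose that $V_{q+1}=V_q=:V$. Counting dimensions gives $V=\mathbb R\mathbf 1\oplus LV$, so $hV=\mathbb Rh+hLV\subseteq V$. Then $V$ contains all polynomials in $h$, and $V=\mathbb R^K$. The dimension thus increases strictly from $\dim V_1=2$ until it reaches $K$.

(b) Put $q=q_K$. Recursion (3) defines $f_S$ as a polynomial in an arbitrary matrix $L$ and vector $h$. We first find a strictly lower triangular $L$ with $L\mathbf 1=0$, and an $h$ with $h_1=0$, for which $V_q=\mathbb R^K$.

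Let $e_k=(f_S(k))_{S\in\mathcal R_q}$. For any such pair, $e_1=0$. The first column of $L$ therefore affects no $f_S$, and we can use it to make the row sums vanish. It suffices to make $e_2,\dots,e_K$ linearly independent.

Suppose that rows $1,\dots,k-1$ have been chosen, and put $E=\operatorname{span}(e_2,\dots,e_{k-1})$. This is a proper subspace, because $k-2<|\mathcal R_q|$. By choosing $h_k$ and row $k$ of $L$, we can take $e_k=\Psi(a,u)$ for any $a\in\mathbb R$ and $u\in E$, where
$$\Psi(a,u)_S=a^{\chi(S)}\prod_iu_{S_i}.$$

Assume that all these vectors lie in $E$. We show by induction on $j\le q$ that $E$ projects onto $\mathbb R^{\mathcal R_j}$. The case $j=0$ is empty. If the claim holds for $j-1$, then $a$ and $(u_S)_{S\in\mathcal R_{j-1}}$ take arbitrary values. The coordinates of $\Psi$ indexed by $\mathcal R_j$ are distinct monomials in these variables. They are linearly independent functions, so the projections of the vectors $\Psi(a,u)$ span $\mathbb R^{\mathcal R_j}$. At $j=q$ this contradicts the fact that $E$ is proper. Hence some choice gives $e_k\notin E$.

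Call the resulting pair $(L^0,h^0)$. For small $\epsilon>0$, take the probability vector $w_k\propto\epsilon^k$ and put $h=h^0-(w^\top h^0)\mathbf 1$. Set
$$L_{k\ell}=L^0_{k\ell},\qquad L_{\ell k}=L^0_{k\ell}\,w_k/w_\ell\qquad(\ell<k),$$
and choose the diagonal so that $L\mathbf 1=0$. Then $(L,h)\to(L^0,h^0)$ as $\epsilon\to0$, so $V_q=\mathbb R^K$ for small $\epsilon$.

The matrix $\Gamma=L\operatorname{diag}(w)^{-1}$ is symmetric and satisfies $\Gamma w=0$. It arises from (1) by substituting the real numbers $\Gamma_{kk}+\Gamma_{\ell\ell}-2\Gamma_{k\ell}$ for $d_{k\ell}^2$. Also, $\delta=wh$ sums to zero. Some $K\times K$ minor of $[\mathbf 1,(f_S)_S]$ is therefore a nonzero rational function of $(w,\delta,d^2)$, and hence of $\theta$. This proves (b). □

The transport problem is a minimum cost flow problem, so it has an optimal flow supported on a spanning tree of $[K]$. Thus $W$ is a continuous selection from finitely many polynomials, which we call *pieces*:
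$$\sum_{e\in E}\pm\,d_e\sum_{k\in I_e}\delta_k.$$
Here $E$ is the edge set of a spanning tree, and $I_e$ is one side of the cut defined by $e$.

**Lemma 3.** *Each piece belongs to $\mathbb F_t$ if and only if $t\ge t_K$. All ratios $\delta_k/\delta_\ell$ and all products $\delta_jd_{k\ell}$ belong to $\mathbb F_{t_K}$.*

*Proof.* Relabelling the components fixes every $m_T$, and so does changing the sign of one variable $d_{k\ell}$. These field automorphisms therefore preserve $\mathbb F_t$.

Suppose that a piece belongs to $\mathbb F_t$. Let $k$ be a leaf of its spanning tree, with neighbour $\ell$. Subtracting the image of the piece under $d_{k\ell}\mapsto-d_{k\ell}$ leaves $\pm2\delta_kd_{k\ell}$. After relabelling we get $\delta_1d_{12}\in\mathbb F_t$, so $t\ge t_K$.

Conversely, $\mathbb F_{t_K}$ contains all $\delta_kd_{k\ell}$. It therefore contains their quotients $\delta_k/\delta_\ell$, all $\delta_jd_{k\ell}$, and every piece. □

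### A.2 Proof of Theorem 2

Lemmas 1 and 2 give (a) and (b). Enlarge the exceptional set of Lemma 2(b) in two ways.

First, add the points where two distinct pieces agree. Then $W$ coincides with a single piece near $\theta_0$.

Second, for $t\in\{t_K-1,t_K\}$, add the points where the Jacobian of $(m_T)_{T\in\mathcal T_t}$ fails to have its maximal rank. Do the same with each piece appended to the family. All these ranks are then constant near $\theta_0$.

By Lemma 3 and the Jacobian criterion, appending $W$ does not raise the rank for $t=t_K$. The constant rank theorem gives (c). Appending $W$ does raise the rank for $t=t_K-1$. The level set of those moments is a manifold near $\theta_0$, and $\nabla W$ is not orthogonal to its tangent space. This gives (d). □

### A.3 Proof of Proposition 1

Averaging over the $Z_i$ replaces each of them by $\sum_kw_k\mu_k$. If $\xi$ and $g$ are independent standard Gaussian vectors, then $\mathbb E(\xi+\sqrt{-1}\,g)^{\otimes a}=0$ for $a\ge1$. Hence $\mathbb E\mathsf H^r=\sum_k\alpha_kx_k^{\otimes j}$. So $\widehat M_v$ is unbiased, and by independence $\widehat m_T$ is unbiased too.

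Given the component labels,
$$Y-Z_i=b_i+\xi-\zeta_i,\qquad\|b_i\|\le R,\tag{5}$$
with independent $\xi\sim\mathcal N(0,I_p)$ and $\zeta_i\sim\mathcal N(0,I_p/2)$. Expand $\mathsf H^r$ into $3^j$ terms. Each is a tensor product of some $b_i$, some $-\zeta_i$ and a Hermite tensor $\mathbb E_g(\xi+\sqrt{-1}\,g)^{\otimes a}$. These factors are independent, and their second moment operators have operator norms at most $R^2$, $1/2$ and $a!$. Hence, for every deterministic tensor $B$,
$$\mathbb E\langle B,\mathsf H^r\rangle^2\le C\|B\|^2,\qquad\operatorname{Var}\langle B,\widehat M_v\rangle\le C\|B\|^2/N.\tag{6}$$

Root $T$ anywhere. For a non-root vertex $v$ whose subtree has $q$ vertices, let $\widehat u_v\in\mathbb R^p$ be the contraction of that subtree. Its mean has norm at most $C$. We claim that, for every unit vector $b$,
$$\operatorname{Var}\langle b,\widehat u_v\rangle\le C\varepsilon_q^2,\qquad\text{and consequently}\qquad\mathbb E\|\widehat u_v\|^2\le C(1+p/N)^q.\tag{7}$$

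Argue by induction. Let the children of $v$ have contractions $\widehat u_i$ and subtree sizes $q_i$, so that $\sum_iq_i=q-1$. Conditioning on the children and using (6) gives
$$\operatorname{Var}\langle b,\widehat u_v\rangle\le\frac CN\prod_i\mathbb E\|\widehat u_i\|^2+\operatorname{Var}\Big(\sum_kc^v_k\langle x_k,b\rangle\prod_i\langle x_k,\widehat u_i\rangle\Big).$$
The first term is at most $C\varepsilon_q^2$. By independence, the second is at most
$$C\sum_{I\ne\emptyset}\prod_{i\in I}\varepsilon_{q_i}^2\le C\varepsilon_q^2.$$
This proves (7). The same calculation at the root, without $b$, bounds $\operatorname{Var}\widehat m_T$. □

### A.4 Proof of Theorem 4

Number the observations $1,\dots,2N$. Fix $\tau$, and let a dot denote differentiation in $\tau$. Observation $i$ is $UX_i+\xi_i$. The $X_i$ are independent, and the law $G_i$ of $X_i$ has weights $\alpha$ or $\beta$ on $x_1,\dots,x_K$. These points lie in the centred ball $\mathcal B\subset\mathbb R^K$ of radius $R$.

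For a symmetric array $a=(a_{ij})$, put
$$Q(X)=\tfrac12\sum_{i,j}a_{ij}\langle X_i,X_j\rangle,\qquad Z(a)=\mathbb Ee^{Q(X)}.$$
Integrating over $U$ shows that $P_{\theta_\tau}$ has characteristic function
$$e^{-\|\omega\|^2/2}Z(a),\qquad a_{ij}=-\langle\omega_i,\omega_j\rangle/p.\tag{8}$$

**Step 1: an expansion with exact remainder.** For $V\subseteq[2N]$ and a signed measure $\nu$ on $\mathcal B^V$ with total variation norm $|\nu|$, let
$$Z[V,\nu]=\int e^{Q(X)}\,\nu(dX_V)\prod_{i\notin V}G_i(dX_i).$$
We claim that there are signed measures $\nu_{ij}$, not depending on $a$, such that
$$Z[V,\nu]=\nu(\mathcal B^V)\,Z+\sum_{i\in V}\sum_{j=1}^{2N}a_{ij}\,Z[V\cup\{j\},\nu_{ij}],\qquad|\nu_{ij}|\le2R^2|\nu|.\tag{9}$$

To see this, put $\nu_0=\nu-\nu(\mathcal B^V)\bigotimes_{i\in V}G_i$, which has mass zero. Let $X^u$ be obtained from $X$ by multiplying the $X_i$, $i\in V$, by $u\in[0,1]$. The function $e^{Q(X^0)}$ does not depend on $X_V$, so it integrates to zero against $\nu_0$. Moreover,
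$$e^{Q(X)}-e^{Q(X^0)}=\sum_{i\in V}\sum_ja_{ij}\int_0^1\langle X_i,X_j^u\rangle\,e^{Q(X^u)}\,du.$$
Take the measure $\langle X_i,X_j^u\rangle\,du\,\nu_0(dX_V)$, with an additional factor $G_j(dX_j)$ if $j\notin V$. Let $\nu_{ij}$ be its image under $(u,X)\mapsto X^u_{V\cup\{j\}}$. This proves (9).

Now write $Z$ as a finite sum over component labels, in which it depends only on the weights and on $\Gamma$. Differentiating $\Gamma$ produces terms $a_{ij}Z[\{i,j\},\nu]$ with $|\nu|\le C$. Differentiating the weights produces terms $Z[\{i\},\nu]$ with $\nu$ of mass zero, and (9) turns these into terms of the first kind. Applying (9) a further $t-2$ times gives
$$\dot Z=\sum_{1\le e(H)\le t-2}c_H\,a^H\,Z+\sum_{e(H)=t-1}a^H\,Z[V(H),\nu_H].\tag{10}$$
Here $H$ ranges over connected multigraphs with vertices in $[2N]$, with loops allowed. It has $e(H)$ edges, and $a^H=\prod_{ij\in E(H)}a_{ij}$. Each $H$ arises in a bounded number of ways, so $|c_H|\le C$ and $|\nu_H|\le C$.

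**Step 2: small trees disappear.** Divide (10) by $Z$ and expand at $a=0$. The second sum has order at least $t-1$. Hence $c_H$ is the derivative in $\tau$ of the coefficient of $a^H$ in $\log Z$.

If $H$ is a tree, that coefficient is the joint cumulant of $(\langle X_i,X_j\rangle)_{ij\in E(H)}$. It is a polynomial in the joint moments indexed by subforests of $H$. Each of these factors over the connected components of the subforest. Since $\alpha=w+\delta/2$ and $\beta=w-\delta/2$, each factor is a fixed linear combination of moments $m_T$ with $T\in\mathcal T_{t-1}$. These are constant on the curve, so $c_H=0$.

We can therefore rewrite (10) as
$$\dot Z=\sum_{H\in\mathcal H}a^HZ[V(H),\nu_H],\qquad|\nu_H|\le C,\tag{11}$$
where each $H\in\mathcal H$ is either a tree with $t$ vertices or satisfies $|V(H)|\le e(H)\le t-1$. Counting vertex sets and using $2N\le p$ gives
$$\sum_{H\in\mathcal H}p^{-e(H)}\le C\big(N^t/p^{t-1}+N/p\big).\tag{12}$$

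**Step 3: returning to densities.** Let $\phi$ be the standard Gaussian density on $\mathbb R^p$. Given $U$, observation $i$ has density $f_i(y_i)=\int\phi(y_i-UX_i)\,G_i(dX_i)$. Under the Fourier transform in (8), multiplication by $a_{ij}$ corresponds to the operator $p^{-1}\nabla_{y_i}\cdot\nabla_{y_j}$.

For $V=V(H)$, put
$$\phi_X=\prod_{i\in V}\phi(y_i-UX_i),\qquad f_V=\prod_{i\in V}f_i,\qquad\mathcal D_H=\prod_{ij\in E(H)}\nabla_{y_i}\cdot\nabla_{y_j},$$
and define
$$\psi_H=\frac{p^{-e(H)}}{f_V}\int\mathcal D_H\phi_X\ \nu_H(dX).$$
By (11), the derivative of (8) in $\tau$ is the Fourier transform of
$$\Psi_\tau=\mathbb E_U\Big[\prod_{i=1}^{2N}f_i\ \sum_{H\in\mathcal H}\psi_H\Big].\tag{13}$$

The function $\psi_H$ depends only on $(y_i)_{i\in V(H)}$. Every vertex of $H$ carries a derivative, so $\int\psi_Hf_i\,dy_i=0$ for each $i\in V(H)$. Given $U$, the functions $\psi_H$ and $\psi_{H'}$ are therefore orthogonal in $L^2(\prod_if_i)$ whenever $V(H)\ne V(H')$.

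**Step 4: the size of one term.** Let $e=e(H)$, and write $\mathcal D_H\phi_X=P_H((y_i-UX_i)_{i\in V})\,\phi_X$. The polynomial $P_H$ is a sum of $p^e$ multivariate Hermite polynomials of degree $2e$, one for each assignment of coordinates to the edges. Each Hermite polynomial occurs at most $e^e$ times and has squared norm at most $(2e)!$. Hence $\|P_H\|_{L^2}^2\le Cp^e$ under the standard Gaussian law.

The Gaussian $L^4$ and $L^2$ norms of a polynomial are comparable, with a constant depending only on its degree [10, Theorem 5.10]. So $\|P_H\|_{L^4}^2\le Cp^e$ as well.

The density $f_V$ is a mixture of densities $\phi_{X'}$. Convexity of $u\mapsto u^{-2}$ gives
$$\int\frac{\phi_X^3}{f_V^2}\le\sup_{X'\in\mathcal B^V}\exp\Big(3\sum_{i\in V}\|U(X_i-X_i')\|^2\Big)\le\exp(C\|U\|^2).$$
The inequalities of Minkowski and Cauchy–Schwarz now yield
$$\int\psi_H^2f_V\le Cp^{-e}\exp(C\|U\|^2).$$

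Each vertex set supports a bounded number of graphs in $\mathcal H$. Also, $\mathbb E\exp(C\|U\|^2)=(1-2C/p)^{-pK/2}$ is bounded for $p\ge p_0$. Orthogonality, Jensen's inequality and (12) give
$$\|\Psi_\tau\|_{L^1}^2\le\mathbb E_U\int\Big(\sum_H\psi_H\Big)^2\prod_if_i\le C\big(N^t/p^{t-1}+N/p\big).$$
All the constructions are measurable in $\tau$. By Fubini's theorem and uniqueness of Fourier transforms, $P_{\theta_b}-P_{\theta_0}$ has density $\int_0^b\Psi_\tau\,d\tau$. The theorem follows. □

### A.5 Proof of Theorem 5

Put $t=t_K$, and choose $R$ so that $\Theta_R$ contains the ball of radius $\eta$ about $\theta_0$.

*Upper bound.* By Theorem 2(c), on this ball $W$ is a Lipschitz function of $(m_T)_{T\in\mathcal T_t}$. Extend it to a bounded Lipschitz function and evaluate it at $(\widehat m_T)$. Proposition 1 bounds the risk by $C\min\{1,\varepsilon_t\}$. For $N<N_0$, a constant estimator suffices.

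*Lower bound when $p\ge C_1N$.* The constant $C_1$ is chosen below. Parametrize the curve in Theorem 2(d) by arc length, and let $b=c_1\min\{1,\varepsilon_t\}$. For small enough $c_1$, Theorem 4 gives $\operatorname{TV}(P_{\theta_0},P_{\theta_b})\le1/2$. We may also arrange that $b\le\eta/2$ and
$$D:=|W(\theta_b)-W(\theta_0)|\ge cb.$$

With probability at least $0.9$, $\|U^\top U-I\|\le C/\sqrt p$. On this event, the random shape generated from $\theta_\tau$ is within $C/\sqrt p$ of $\theta_\tau$. Since $t\ge2$,
$$\sqrt p\,\min\{1,\varepsilon_t\}\ge\min\{\sqrt p,\ p/N\}\ge\sqrt{C_1}.$$
For large $C_1$, the random shape on this event therefore lies in the ball, and its value of $W$ is within $D/4$ of $W(\theta_\tau)$.

Suppose that an estimator has maximal risk at most $D/40$. By Markov's inequality, it is strictly within $D/2$ of $W(\theta_\tau)$ with $P_{\theta_\tau}$-probability at least $0.8$, for $\tau\in\{0,b\}$. This forces a total variation of at least $0.6$, a contradiction.

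*Lower bound when $p<C_1N$.* Here $\varepsilon_t\le CN^{-1/2}$. Realize $\theta_0$ with means of bounded norm, and compare it with the configuration dilated by $1+c_2N^{-1/2}$. The Kullback–Leibler divergence between the two laws of the data is at most $Cc_2^2$. The values of $W$ differ by $c_2W(\theta_0)N^{-1/2}$, and $W(\theta_0)>0$. For small $c_2$, Le Cam's two-point bound completes the proof. □

### A.6 Proof of Proposition 2

A coordinate $\zeta$ of a uniform unit vector in $\mathbb R^p$ satisfies $\mathbb Ee^{p\zeta^2/4}\le\sqrt2$, by comparison of moments with a Gaussian.

(a) We may assume that $N\le cp$. Let $O'$ be an independent copy of $O$, and let $X,X'$ be independent with weights $\alpha$ on the $x_k$. Since $\mathbb EX=0$, the chi-squared divergence satisfies
$$1+\chi^2=\mathbb E_{O,O'}\big(\mathbb E_{X,X'}e^{\langle OX,O'X'\rangle}\big)^N\le\mathbb Ee^{CN\|O^\top O'\|^2}\le e^{C'N/p}.$$
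The last step applies the inequalities of Hölder and Jensen to the $K^2$ entries of $O^\top O'$, each of which is distributed as $\zeta$.

(b) Compare the joint law of $O$ and the data with the law under which the data are standard Gaussian and independent of $O$. The Kullback–Leibler divergence is at most $NR^2$. Under the second law, $\mathbb E\exp(p\|O^\top\widehat u\|^2/(4K))\le\sqrt2$. The Donsker–Varadhan inequality gives $\mathbb E\|O^\top\widehat u\|^2\le CN/p$ under the first. □

### A.7 Proof of Theorem 6

Put $t=t_K$, and let $\theta_0$ be the true shape.

*Linearization.* We have $J(\widetilde\theta)\le J(\theta_0)=O_{\mathbb P}(1)$. By Theorem 2(b), $\widetilde\theta\to\theta_0$ in probability after relabelling, and relabelling does not affect $\widetilde b$. The Jacobian has constant rank near $\theta_0$, so $\widetilde b$ converges in probability to the minimum norm solution $b$ at $\theta_0$. By Theorem 2(d), $b_T\ne0$ for some $T$ with $|T|=t$.

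By Theorem 2(c), $W-\sum_T\widetilde b_Tm_T$ is a smooth function of $z$ whose gradient vanishes at $z(\widetilde\theta)$. Also, $z(\widetilde\theta)-z(\theta_0)=O_{\mathbb P}(\varepsilon_t)$. Taylor's theorem, Proposition 1 and $\varepsilon_{t-1}=o(\varepsilon_t)$ give
$$\widehat W-W(\theta_0)=\sum_{|T|=t}b_T\big(\widehat m_T-m_T(\theta_0)\big)+o_{\mathbb P}(\varepsilon_t).$$

At the root leaf of $T$, (5) gives
$$\widehat M_v=\sum_k\widehat c_kx_k+\sqrt{3/n}\,\xi_T,\qquad\widehat c=\delta+O_{\mathbb P}(N^{-1/2}).$$
The $\xi_T$ are independent standard Gaussian vectors, independent of all the $\widehat u_T$. By (7),
$$\widehat W-W(\theta_0)=\sqrt{3/n}\sum_{|T|=t}b_T\langle\xi_T,\widehat u_T\rangle+o_{\mathbb P}(\varepsilon_t).\tag{14}$$
Given the $\widehat u_T$, the main term is exactly normal with variance $\sigma^2=(3/n)\sum_{|T|=t}b_T^2\|\widehat u_T\|^2$. Again by (7), $\sigma=O_{\mathbb P}(\varepsilon_t)$ and $\widehat\sigma^2-\sigma^2=o_{\mathbb P}(\varepsilon_t^2)$.

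*The variance does not degenerate.* We show by induction that a subtree with $q$ vertices satisfies
$$\|\widehat u_v\|^2\ge c(p/N)^q\quad\text{with probability tending to one.}\tag{15}$$
Let $\widehat u_1,\dots,\widehat u_j$ be the contractions at the children of $v$. In the $\ell$-th copy of $\mathsf H^r$, consider the noise vector $\zeta$ of (5) in the uncontracted slot. It enters linearly, with coefficient $-A_\ell$. Here $A_\ell$ is the tensor formed in the same way from the other $j$ slots, contracted with $\bigotimes_i\widehat u_i$. If $j=0$, then $A_\ell=1$.

Given the children, the $A_\ell$ are independent and identically distributed. The term $\prod_i\langle-\zeta_i,\widehat u_i\rangle$ of $A_\ell$ is orthogonal to all its other terms. Together with (6) and the comparison of Gaussian moments, both applied given the labels, this yields
$$\mathbb EA_\ell^2\ge2^{-j}\prod_i\|\widehat u_i\|^2,\qquad\mathbb EA_\ell^4\le C\prod_i\|\widehat u_i\|^4.$$
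By Chebyshev's inequality, $\sum_\ell A_\ell^2\ge cn\prod_i\|\widehat u_i\|^2$ with probability tending to one.

Now condition on everything except these $n$ noise vectors. Then $\widehat u_v$ is Gaussian with a scalar covariance of at least $cn^{-2}\sum_\ell A_\ell^2$. Since $p\to\infty$, its squared norm exceeds $p/2$ times this scalar with probability tending to one, whatever its mean. This proves (15).

Taking $q=t-1$ gives $\sigma\ge c\varepsilon_t$ with probability tending to one. The theorem follows from (14) and Slutsky's lemma. □

## References

[1] Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6** 311–329.

[2] Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A. and Wein, A. S. (2023). Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* **66** 236–319.

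[3] Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* **64** 4872–4894.

[4] Bing, X., Bunea, F. and Niles-Weed, J. (2022). The Sketched Wasserstein Distance for mixture distributions. arXiv:2206.12768v1. Revised as *Estimation and inference for the Wasserstein distance between mixing measures in topic models*.

[5] Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38** 808–835.

[6] Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* **51** 62–95.

[7] Fan, Z., Lederman, R. R., Sun, Y., Wang, T. and Xu, S. (2024). Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. *Ann. Statist.* **52** 52–77.

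[8] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

[9] Hsu, D. and Kakade, S. M. (2013). Learning mixtures of spherical Gaussians: moment methods and spectral decompositions. In *Innovations in Theoretical Computer Science*.

[10] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[11] Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. In *Advances in Neural Information Processing Systems* **31**.

[12] Mao, C., Wu, Y., Xu, J. and Yu, S. H. (2024). Testing network correlation efficiently via counting trees. *Ann. Statist.* **52**.

[13] Montanari, A. and Wein, A. S. (2025). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. *Probab. Theory Related Fields* **191**.

[14] Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

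[15] Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* **41** 370–400.

[16] Rinott, Y. and Rotar, V. (2003). On Edgeworth expansions for dependency-neighborhoods chain structures and Stein's method. *Probab. Theory Related Fields* **126** 528–570.

[17] Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2023). Is it easier to count communities than find them? In *Innovations in Theoretical Computer Science*.

[18] Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50** 1833–1858.

[19] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
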